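\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{The storage capacity of the Ising perceptron with L\'evy disorder:\\
a transition at tail index $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For standardized subgaussian disorder, the Ising perceptron at zero margin
stores $M_N=(\alpha_\star+o(1))N$ patterns, with $\alpha_\star\approx0.833$.
This combines theorems of Ding--Sun, Huang and Nakajima--Sun with a recent
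computer-assisted verification by Shmalo. We ask what takes the place of this
law when the entries are i.i.d., symmetric and of infinite variance, with
$\PP(|g|>s)\sim s^{-\gamma}$ for some $0<\gamma<2$.

We prove that $M_N$ is linear in $N$ exactly when $\gamma>3/2$, and that the
threshold is sharp exactly when $\gamma\ge3/2$. The order of $M_N$ is
$\sqrt N$ for $\gamma<1$, $\sqrt N\log N$ for $\gamma=1$, and $N^{\gamma-1/2}$
for $1<\gamma<3/2$. In each case we identify the random limit. In the last
range it is determined by the \emph{moment body} of the disorder, and for
stable entries its square has a Mittag-Leffler law. At $\gamma=3/2$,
$M_N\sim\frac8\pi\Gamma(\frac13)^{3/2}N/\sqrt{\log N}$ in probability. For
stable entries we also determine both ends of the linear phase: the lower and
upper limiting capacities vanish like an explicit multiple of
$\sqrt{2\gamma-3}$ as $\gamma\downarrow3/2$ and, by the Gaussian theorem, tend
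to $\alpha_\star$ as $\gamma\uparrow2$.
\end{abstract}

\section{Introduction}

Let $g^1,g^2,\ldots\in\R^N$ have independent entries $g_{ai}$, all distributed
as a random variable $g$. The solutions of the Ising perceptron with $M$
patterns and zero margin form the set
\[
 S_N^M=\bigl\{x\in\{-1,+1\}^N:\langle g^a,x\rangle\ge0\text{ for }a=1,\ldots,M\bigr\},
\]
and $M_N$ denotes the last $M$ at which this set is nonempty. Krauth and
M\'ezard \cite{KM} predicted that $M_N/N\to\alpha_\star\approx0.833$. For
Gaussian $g$, Ding and Sun \cite{DS} proved the lower bound and Huang
\cite{Hu} the upper bound, each under a numerical hypothesis. Shmalo
\cite{Sh} has verified both hypotheses in interval arithmetic. Xu \cite{Xu}
proved that the threshold is sharp for Bernoulli $g$, and Nakajima and Sun
\cite{NS} proved sharpness and universality for all standardized subgaussian
$g$. The recent free energy formulas of \cite{OAI,CM} concern Gaussian patterns
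and Gaussian mixtures.

This paper asks how many patterns are stored when $g$ lies in the domain of a
non-Gaussian stable law. We assume that
\begin{equation}\label{eq:tail}
 g\text{ is symmetric},\qquad
 \Psi(s):=\PP(|g|>s)\sim s^{-\gamma}\quad(s\to\infty),\qquad 0<\gamma<2.
\end{equation}
A constant factor in the tail can be removed by rescaling $g$, which leaves
$S_N^M$ unchanged. We know of no earlier result or prediction for $M_N$ under
\eqref{eq:tail}, and the neighboring models do not suggest the answer. With
spherical weights the capacity is $2$ for every symmetric law without atoms, by
Wendel's theorem \cite{We}. In the L\'evy spin glass of Cizeau and Bouchaud
\cite{CB}, the free energy is linear in $N$ for all $\gamma>1$ and changes its
order at $\gamma=1$ \cite{CKS}.

For $\gamma>1$ the answer involves a norm. With $g_1,g_2,\ldots$ independent
copies of $g$, and $u$ ranging over finitely supported sequences, put
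\begin{equation}\label{eq:norm}
 h(u)=\E\Bigl|\sum_a u_ag_a\Bigr|,\qquad
 \|d\|_K=\sup\{\langle u,d\rangle:h(u)\le1\}.
\end{equation}
Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process on
$(0,\infty)$, and set
\[
 c_\star=\frac8\pi\,\Gamma(1/3)^{3/2},\qquad
 m_\gamma=\frac2\pi\,\Gamma\Bigl(1-\frac1\gamma\Bigr)
 \Bigl(\Gamma(1-\gamma)\cos\frac{\pi\gamma}2\Bigr)^{1/\gamma}.
\]
We write $\Rightarrow$ for convergence in distribution.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:tail}, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $\gamma<1$, then
$M_N/\sqrt N\Rightarrow\frac{2\pi\gamma}{\sin\pi\gamma}\sqrt{\xi_1}$.
\item[(ii)] If $\gamma=1$, then $M_N/(\sqrt N\log N)\Rightarrow2\sqrt{\xi_1}$.
\item[(iii)] If $1<\gamma<3/2$, then
\[
 \frac{M_N}{N^{\gamma-1/2}}\Rightarrow
 2\,\bigl\|(\xi_j^{-1/(2\gamma)})_{j\ge1}\bigr\|_K^{-\gamma},
\]
and the limit is positive, finite and nonconstant. For stable $g$ it has the
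law of $2m_\gamma^\gamma\sqrt{\mathcal M/\Gamma(3-2\gamma)}$, where
$\mathcal M$ is the Mittag-Leffler variable with
$\E\mathcal M^k=k!/\Gamma(1+(2\gamma-2)k)$.
\item[(iv)] If $\gamma=3/2$, then $M_N\sqrt{\log N}/N\to c_\star$ in probability.
\item[(v)] If $3/2<\gamma<2$, let $\alpha_NN$ be the largest $M$ with
$\PP(M_N\ge M)\ge1/2$. Then $M_N/N-\alpha_N\to0$ in probability, and
$0<\liminf\alpha_N\le\limsup\alpha_N\le1$.
\end{enumerate}
\end{theorem}

The limits in (i), (ii) and (iv) depend only on the tail of $g$, but the limit
in (iii) does not. Indeed $\|d\|_K\ge\|d\|_\infty/\E|g|$, and replacing $g$ by
$g\one\{|g|>R\}$ preserves \eqref{eq:tail} while making $\E|g|$ arbitrarily
small. The next theorem connects the linear phase to the critical constant at
one end and to the Krauth--M\'ezard constant at the other.

\begin{theorem}\label{thm:ends}
Let $g$ be symmetric $\gamma$-stable with $3/2<\gamma<2$, and write
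$\alpha_-(\gamma)=\liminf\alpha_N$ and $\alpha_+(\gamma)=\limsup\alpha_N$. Then
\[
 \lim_{\gamma\downarrow3/2}\frac{\alpha_\pm(\gamma)}{\sqrt{2\gamma-3}}=c_\star,
 \qquad
 \lim_{\gamma\uparrow2}\alpha_\pm(\gamma)=\alpha_\star .
\]
\end{theorem}

\begin{remark}[Status]
The second limit in Theorem~\ref{thm:ends} uses the Gaussian capacity theorem,
and through it the computer-assisted preprint \cite{Sh}. Nothing else here
depends on that theorem or on numerical computation. We do not prove that
$\alpha_N$ converges for a fixed $\gamma\in(3/2,2)$.
\end{remark}

The index $3/2$ has a short explanation. A single huge entry is harmless,
because its spin can be aligned with it. Two huge entries of opposite signs in
one column form a \emph{conflict}: one of the two rows loses at least the
smaller modulus, and must recover it from the other spins. The $j$th largest
conflict has size about $(NM^2/4j)^{1/(2\gamma)}$. The losses that can be
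recovered simultaneously fill the ball of radius $N$ for $\|\cdot\|_K$, which
is equivalent to the $\ell_p$ norm with $p=\gamma/(\gamma-1)$. The series
$\sum_jj^{-p/(2\gamma)}$ converges exactly when $\gamma<3/2$. Three steps turn
this into a proof.

First, the recoverable losses must be identified exactly. Shmalo \cite{Sh}
rewrites Huang's variational problem on the moment body of a pair of random
variables. We use the same construction for the $M$ entries of one column, and
show that it describes the image of the cube under the truncated disorder
(\S\ref{sec:body}). The norms $h$ are classical in the study of subspaces of
$L^1$ \cite{BD,JS}.

Second, that description has a small error in $\ell_p$, whereas every
constraint must hold exactly. We show that demanding margin $d$ from one row
costs entropy $O(1+d^p/N^{p-1})$ when the entries are truncated at the scale
$N^{1/\gamma}$, so a small reserve of spins absorbs the error
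(\S\ref{sec:cost}). The argument adapts Talagrand's method of adding one
half-space \cite{Ta99}, developed further in \cite{Xu,BNSX,NS}; the exponent is
the one in the Marcus--Pisier minoration for stable processes \cite{MP}. The
two steps reduce the capacity to the norm of the conflicts
(\S\ref{sec:reduction}).

Third, the linear phase needs arguments that tolerate rows dominated by one
entry. We follow the Friedgut--Bourgain strategy \cite{Fr}, as Xu did for
Bernoulli disorder, and rule out small boosting sets with the Sauer--Shelah
lemma (\S\ref{sec:sharp}). The passage to $\gamma=2$ uses smoothing and
Lindeberg replacement, in the spirit of \cite{NS} (\S\ref{sec:gauss}). The
range $\gamma\le1$ reduces to a birthday problem (\S\ref{sec:small}), and
\S\ref{sec:assembly} assembles the two theorems.

\section{The statements being used}\label{sec:statements}

We write $G$ for the $M\times N$ matrix $(g_{ai})$ and represent each entry as
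its modulus times an independent uniform sign. Ties between moduli are broken
by the row index. Inequalities between vectors are coordinatewise. The law of
$g$ conditioned on $|g|\le\tau$ is denoted by $\nu_\tau$. We set
\[
 T=N^{1/\gamma},\qquad V(s)=\E[g^2;|g|\le s],\qquad
 p=\frac\gamma{\gamma-1}\quad(\gamma>1),
\]
so that $NT^p=N^p$. Throughout, $N$ is large.

Besides the standard inequalities of Chernoff, Hoeffding, Rosenthal and
Efron--Stein, and symmetrization and contraction, we use the following results.

\emph{Bernoulli processes} \cite[Chapter~6]{Ta21}. Let
$t^1,\ldots,t^k\in\R^n$ and $Z=\max_j\langle\epsilon,t^j\rangle$, where
$\epsilon$ is a vector of uniform signs. Suppose that $\|t^j-t^l\|_2\ge r$ for
$j\ne l$, that $\|t^j\|_\infty\le s$, and that $\|t^j\|_2\le\sigma$. Then, with
absolute constants,
\begin{equation}\label{eq:bern}
 \E Z\ge c\min\bigl(r\sqrt{\log k},\,r^2/s\bigr),\qquad
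 \PP(Z\le\E Z-y)\le Ce^{-cy^2/\sigma^2}\quad(y>0).
\end{equation}
The second inequality needs only the bound by $\sigma$.

\emph{Bourgain's theorem} (\cite[Appendix]{Fr}; see \cite[\S10.5]{OD} for
general product spaces). For every $L$ there are $k$ and $\zeta>0$ with the
following property. Let $f$ be a $\{0,1\}$-valued function of i.i.d.\ variables
$\omega_1,\ldots,\omega_M$, with $\Var f\ge1/L$ and
$\sum_a\E\Var_{\omega_a}f\le L$. Then with probability at least $\zeta$ there
is a set $J$ with $|J|\le k$ and $|\E[f\mid\omega_J]-\E f|\ge\zeta$.

\emph{The Sauer--Shelah lemma.} For every $\delta>0$ there is $c>0$ such that
any subset of $\{\pm1\}^N$ of size at least $e^{\delta N}$ projects onto
$\{\pm1\}^I$ for some $I$ with $|I|\ge cN$.

\emph{The Gaussian theorem} \cite[Theorem~1.1]{Sh}. For centered Gaussian $g$,
$M_N/N\to\alpha_\star$ in probability.

\section{The moment body}\label{sec:body}

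For $\gamma>1$ the moment body of $(g_1,\ldots,g_M)$ is
\[
 K=\bigl\{(\E[g_a\Lambda])_{a\le M}:|\Lambda|\le1\bigr\}\subset\R^M .
\]
It is compact and convex with support function $h$, so it is the unit ball of
$\|\cdot\|_K$ in $\R^M$. By symmetry and convexity, both $h$ and $\|\cdot\|_K$
are invariant under permutations and sign changes, and are nondecreasing in the
modulus of each coordinate.

Theorem~\ref{thm:ends} requires estimates that are uniform in $\gamma$. We
therefore work with a symmetric $g$, an index $\gamma\in[1+1/B,2]$ and a
constant $B$ such that
\begin{equation}\label{eq:H}
\begin{gathered}
 \Psi(s)\le Bs^{-\gamma},\quad V(s)\le Bs^{2-\gamma}\quad(s>0),\qquad
 V(s)\ge B^{-1}s^{2-\gamma}\quad(s\ge B),\\
 B^{-1}\|u\|_\gamma\le h(u)\le B\|u\|_\gamma .
\end{gathered}
\end{equation}
By duality, $B^{-1}\|d\|_p\le\|d\|_K\le B\|d\|_p$. Whenever \eqref{eq:H} is
assumed, the constants $c,C$ and the meaning of ``large $N$'' depend only on
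$B$ and on any parameters named in the statement.

\begin{lemma}[Shape of the body]\label{lem:shape}
(a) If \eqref{eq:tail} holds with $\gamma>1$, then \eqref{eq:H} holds for some
$B$. Moreover $\|d\|_K/\|d\|_p\to1/m_\gamma$ as $\|d\|_\infty/\|d\|_p\to0$. If
$g$ is also stable, then $\|d\|_K=\|d\|_p/m_\gamma$ for all $d$.

(b) The laws with characteristic function $e^{-|\sigma\theta|^\gamma}$, with
$\gamma\in[3/2,2]$ and $\sigma$ in a compact subset of $(0,\infty)$, satisfy
\eqref{eq:H} with a common $B$.
\end{lemma}
\begin{proof}
(a) The bounds on $\Psi$ and $V$ follow from \eqref{eq:tail} by integration.
The characteristic function $\varphi$ of $g$ satisfies
$1-\varphi(\theta)\sim|\sigma\theta|^\gamma$ at zero, where
$\sigma^\gamma=\Gamma(1-\gamma)\cos(\pi\gamma/2)$. We have
\[
 h(u)=\frac2\pi\int_0^\infty\Bigl(1-\prod_a\varphi(u_a\theta)\Bigr)
 \frac{\dd\theta}{\theta^2}.
\]
For $\|u\|_\gamma=1$ the bracket lies between $0$ and $\min(2,C\theta^\gamma)$,
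and it is at least $c\theta^\gamma$ for small $\theta$. This gives the last
line of \eqref{eq:H}. As $\|u\|_\infty\to0$ the bracket tends to
$1-e^{-(\sigma\theta)^\gamma}$, so $h(u)\to m_\gamma$. For stable $g$ these
limits are equalities.

Now let $\|d\|_p=1$ and $\|d\|_\infty\to0$. Testing with
$u_a=\operatorname{sgn}(d_a)|d_a|^{p-1}$ gives $\liminf\|d\|_K\ge1/m_\gamma$.
Conversely, let $h(u)\le1$ and write $u=u'+u''$, where $u'$ keeps the
coordinates of modulus above $\eta$. Then
$\langle u',d\rangle\le B^\gamma\eta^{1-\gamma}\|d\|_\infty\to0$. Also
$h(u'')\le1$ and $\|u''\|_\infty\le\eta$, so the limit just proved gives
$\|u''\|_\gamma\le1/m_\gamma+o_\eta(1)$. Apply H\"older's inequality and let
$\eta\to0$.

(b) The inequalities $1-\frac{\sin y}y\ge c\min(y^2,1)$ and
$1-\cos y\le2\min(y^2,1)$ show that $\E\min(g^2/s^2,1)$ is at most
$Cs^{-\gamma}$ for $s>0$ and at least $cs^{-\gamma}$ for $s\ge1$. This gives
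the upper bounds on $\Psi$ and $V$. The lower bound follows from
$V(\lambda s)/s^2\ge\E\min(g^2/s^2,1)-\Psi(\lambda s)$ with $\lambda$ a large
constant. Finally $h(u)=\frac2\pi\sigma\Gamma(1-1/\gamma)\|u\|_\gamma$.
\end{proof}

The next lemma says that the truncated matrix maps the cube approximately onto
the dilated body.

\begin{lemma}[Image of the cube]\label{lem:image}
Assume \eqref{eq:H}, and let $M,n\le N$ and $\tau\ge T$.

(a) If $\widetilde G$ has entries $\tilde g_{ai}=g_{ai}\one\{|g_{ai}|\le\tau\}$, then
\[
 \E\Bigl(\max_{x\in\{\pm1\}^N}\|\widetilde Gx\|_K-N\Bigr)_+\le CM^{1/p}\tau .
\]

(b) If $D$ is an $M\times n$ matrix with independent $\nu_\tau$ entries, and
$d\in\R^M$ satisfies $\|d\|_K\le(1-C(M/N)^{1/p})n$, then
$\E\min_{x\in\{\pm1\}^n}\|Dx-d\|_p\le CM^{1/p}\tau$.
\end{lemma}
\begin{proof}
Let $W$ be a sum of at most $N$ independent centered variables, each bounded by
$2\tau$ and of variance at most $2V(\tau)$. Since $NV(\tau)\le B\tau^2$,
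Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
 \E|W|^p\le C\tau^p .
\end{equation}

(a) Let $\tilde g_i$ be the columns of $\widetilde G$, and put
\[
 \Delta=\sup_{\|u\|_\gamma\le1}\sum_i
 \bigl(|\langle u,\tilde g_i\rangle|-\E|\langle u,\tilde g_i\rangle|\bigr).
\]
Jensen's inequality gives $\E|\langle u,\tilde g_i\rangle|\le h(u)$, so
$\|\widetilde Gx\|_K\le N+B\Delta$ for every $x$. Symmetrization, contraction
and \eqref{eq:ros} give
$\E\Delta\le2\E\|\sum_i\epsilon_i\tilde g_i\|_p\le CM^{1/p}\tau$.

(b) Let $v$ be a column of $D$. The vector $\tilde g_1$ has the law of $v$ with
an independent random set of coordinates replaced by zero. Hence
\[
 \E|\langle u,v\rangle|\ge\E|\langle u,\tilde g_1\rangle|
 \ge h(u)-\|u\|_1\E[|g|;|g|>\tau]\ge\bigl(1-C(M/N)^{1/p}\bigr)h(u),
\]
where we used $\|u\|_1\le M^{1/p}\|u\|_\gamma$ and
$\tau^{1-\gamma}\le N^{-1/p}$. Thus $d/n$ lies in the moment body of $v$: there
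is a function $\Lambda$ with $|\Lambda|\le1$ and $n\E[v\Lambda(v)]=d$. Given
the columns $v_i$ of $D$, choose independent $x_i\in\{\pm1\}$ with means
$\Lambda(v_i)$. Then \eqref{eq:ros} applies to each coordinate of $Dx-d$.
\end{proof}

\section{The cost of one constraint}\label{sec:cost}

\begin{lemma}[One row]\label{lem:one}
Assume \eqref{eq:H} and fix $\delta>0$. Let $n\le N$, $\tau\ge T$ and $d\ge0$.
Let $\mu$ be a probability measure on $\{\pm1\}^n$ whose atoms are at most
$e^{-\delta N}$, and let $v\in\R^n$ have independent $\nu_\tau$ entries. Then
$X=-\log\mu\{x:\langle v,x\rangle\ge d\}$ satisfies
\[
 \PP(X>w)\le C\exp\bigl(-cw^{1/p}T/\tau\bigr)
 \qquad\text{for}\quad C\bigl(1+(d/T)^p\bigr)\le w\le cN .
\]
\end{lemma}
\begin{proof}
Choose $\delta_1>0$ so that Hamming balls of radius $\delta_1N$ have at most
$e^{\delta N/2}$ points. Draw $k=\lfloor e^w/4\rfloor$ independent samples from
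$\mu$. If $w\le\delta N/4$, their pairwise distances exceed $\delta_1N$ with
probability at least $15/16$. Given any $v$ with $X>w$, all of them miss the
half-space with probability at least $3/4$. It therefore suffices to bound
$\PP(\max_j\langle v,x^j\rangle<d)$ for a fixed $\delta_1N$-separated family
$x^1,\ldots,x^k$.

Put $s=T(24Bw/\delta_1)^{-1/\gamma}$, which lies in $[B,T]$ in the stated range
of $w$. Define $t^j_i=x^j_i|v_i|\one\{|v_i|\le s\}$. For $j\ne l$, the quantity
$\|t^j-t^l\|_2^2/(4s^2)$ is a sum of independent $[0,1]$-valued variables, with
mean at least $\delta_1NV(s)/s^2\ge24w$. It falls below $12w$ with probability
at most $e^{-3w}$. So, outside an event of probability $e^{-w}$, all the
distances $\|t^j-t^l\|_2$ are at least $s\sqrt w$. In that case Jensen's
inequality and \eqref{eq:bern} give
\[
 \E\bigl[\max_j\langle v,x^j\rangle\bigm||v_1|,\ldots,|v_n|\bigr]
 \ge csw\ge2r,\qquad r:=c_1w^{1/p}T,
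\]
for a constant $c_1>0$. The lower bound on $w$ ensures $r\ge d$.

Next, $\|v\|_2^2/\tau^2$ is a sum of independent $[0,1]$-valued variables with
mean at most $2B$, so $\PP(\|v\|_2^2>r\tau)\le Ce^{-r/\tau}$. Outside this
event and the previous one, the second inequality of \eqref{eq:bern} bounds the
conditional probability of $\max_j\langle v,x^j\rangle<r$ by $Ce^{-cr/\tau}$.
Adding the three probabilities proves the lemma.
\end{proof}

\begin{lemma}[Exact repair]\label{lem:repair}
Assume \eqref{eq:H} and fix $\delta>0$. Let $\delta N\le n\le N$, $M\le N$ and
$T\le\tau\le TN^{1/(2p)}$. Let $D$ be an $M\times n$ matrix with independent
$\nu_\tau$ entries. Then, uniformly in $d\in[0,\infty)^M$,
\[
 \PP\bigl(\text{no }x\in\{\pm1\}^n\text{ has }Dx\ge d\bigr)
 \le C\,\frac{\|d\|_p^p+M\tau^p}{N^p}+o(1).
\]
\end{lemma}
\begin{proof}
We may assume that $\|d\|_p/N$ is below a small constant, so that the range of
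$w$ in Lemma~\ref{lem:one} is nonempty for each $d_a$. Let $Z_a$ count the $x$
that satisfy the first $a$ inequalities. Put $X_a=\log(Z_{a-1}/Z_a)$ if
$Z_{a-1}\ge e^{\delta N/4}$, and $X_a=0$ otherwise. Since
$Z_0\ge e^{\delta N/2}$, the bound $\sum_aX_a\le\delta N/4$ implies by
induction that $Z_M\ge e^{\delta N/4}$.

Apply Lemma~\ref{lem:one} conditionally on the first $a-1$ rows, with $\mu$
uniform on their solutions. It gives $\PP(X_a>cN)=o(1/N)$ and, by integration,
$\E\min(X_a,cN)\le C(d_a^p+\tau^p)/T^p$. Markov's inequality and $NT^p=N^p$
finish the proof.
\end{proof}

\section{The capacity in moment coordinates}\label{sec:reduction}

Let $a(i)$ be the row holding the entry of largest modulus in column $i$ of
$G$, and let $x_i^\circ$ be the sign of that entry. Put
\begin{equation}\label{eq:Y}
 Y_{ai}=x_i^\circ g_{ai}\one\{a\ne a(i)\},\qquad\text{so that}\quad
 x_i^\circ g_{ai}\ge Y_{ai}.
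\end{equation}
Given all the moduli, the nonzero $Y_{ai}$ have independent uniform signs.

For $2\le M\le N$ set $\alpha=M/N$ and $\tau=\alpha^{-1/(2p)}T$. Then
\begin{equation}\label{eq:tau}
 T\le\tau\le TN^{1/(2p)}\le N,\qquad M\tau^p=\sqrt\alpha\,N^p,\qquad
 N\Psi(\tau)\le B\alpha^{\gamma/(2p)} .
\end{equation}
Call an entry \emph{large} if its modulus exceeds $\tau$. Column $i$ is a
\emph{conflict} if its two entries of largest modulus are both large and have
opposite signs. In that case let $\ell_i$ be the smaller of the two moduli, and
otherwise let $\ell_i=0$. The $\ell_i$ are i.i.d., and for $s\ge\tau$,
\begin{equation}\label{eq:ell}
 \PP(\ell_1>s)=\tfrac12\PP\bigl(\mathrm{Bin}(M,\Psi(s))\ge2\bigr)
 =\bigl(1+O(\alpha+M^{-1})\bigr)\frac{M^2\Psi(s)^2}4 .
\end{equation}
The overlaps between conflicts will be controlled by
\[
 Q=N^{1-p}M^2\Bigl(\tau^{p-2\gamma}+\int_\tau^Ns^{p-2\gamma-1}\dd s\Bigr).
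\]

\begin{lemma}[Reduction to the conflicts]\label{lem:reduction}
Assume \eqref{eq:H}, and fix $Q_0$ and $\eps\in(0,1)$. There is
$\alpha_0=\alpha_0(B,Q_0,\eps)>0$ such that, for large $N$, $\alpha\le\alpha_0$
and $Q\le Q_0$,
\[
 \PP\bigl(\|\ell\|_K\le(1-\eps)N\bigr)-\eps\;\le\;\PP(M_N\ge M)\;\le\;
 \PP\bigl(\|\ell\|_K\le(1+\eps)N\bigr)+\eps .
\]
\end{lemma}
\begin{proof}
Call a random variable \emph{negligible} if, after division by $N$, it tends to
zero in probability as $\alpha\to0$, uniformly in the other parameters.

\emph{Overlaps.} A large entry $(a,i)$ with $a\ne a(i)$ is \emph{secondary}. It
is \emph{clean} if $(a,i)$ and $(a(i),i)$ are the only large entries in column
$i$ and in the rows $a$ and $a(i)$. With $n_a$ the number of large entries in
row $a$, put
\[
 R=\sum_{(a,i)\text{ secondary, not clean}}n_a^{p-1}\min(|g_{ai}|,N)^p .
\]
Fix $i$ and $a\ne a'$. Let $X$ count the large entries in column $i$ and rows
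$a,a'$, other than $(a,i)$ and $(a',i)$. It is binomial with mean at most
$3N\Psi(\tau)$, and it is independent of those two entries. Summing over $i$,
$a$ and the possible values $a'$ of $a(i)$,
\[
 \E R\le NM^2\,\E\bigl[\min(|g_1|,N)^p;\,\tau<|g_1|\le|g_2|\bigr]\,
 \E\bigl[(1+X)^{p-1};X\ge1\bigr]\le CQ\alpha^{\gamma/(2p)}N^p .
\]
So $R^{1/p}$ is negligible. Let $e_a$ be the sum of the moduli of the secondary
entries in row $a$ that are not clean. Let $\ell'$ be obtained from $\ell$ by
keeping only the conflicts whose second entry is clean. If $R<N^p$, the cap at
$N$ is inactive, so $\|\ell-\ell'\|_p^p\le R$, and $\|e\|_p^p\le R$ by
H\"older's inequality. Hence $\|\ell-\ell'\|_K$ and $\|e\|_p$ are negligible.

\emph{Upper bound.} Let $x\in S_N^M$. For each clean conflict $i$, one of its
two rows $a$ has $g_{ai}x_i\le-\ell_i$. This row has no other large entry, so
$(\widetilde Gx)_a\ge\ell_i$. Different clean conflicts use different rows, and
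therefore $\|\ell'\|_K\le\|\widetilde Gx\|_K$. By Lemma~\ref{lem:image}(a) and
\eqref{eq:tau}, the right side exceeds $N$ by at most a negligible amount.

\emph{Lower bound.} Let $F$ be the set of columns that contain a large entry.
Then $\E|F|\le B\alpha N$, so $|F|$ is negligible. Set $x_i=x_i^\circ$ on $F$,
and put $W_a=\sum_{i\in F}Y_{ai}\one\{|Y_{ai}|\le\tau\}$. Given the moduli,
$W_a$ has the law of a subsum of $\sum_i\tilde g_{ai}$. Jensen's inequality and
\eqref{eq:ros} give $\E|W_a|^p\le C\tau^p$, so $\|W\|_p$ is negligible. A clean
secondary entry has $Y_{ai}<0$ only when its column is a conflict. Thus
\eqref{eq:Y} yields
\[
 \sum_{i\in F}g_{ai}x_i\ge-d_a-e_a-|W_a|,
\]
where the nonzero coordinates of $d$ are a rearrangement of those of $\ell'$.

Condition on $F$ and on the entries in its columns. This determines $\ell$,
$d$, $e$ and $W$, and leaves the other entries independent with law $\nu_\tau$.
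Suppose that $\|\ell\|_K\le(1-\eps)N$ and $|F|\le\eps N/8$. Reserve
$\lceil\eps N/8\rceil$ of the other columns, and let $D$ be the matrix formed
by the remaining $n\ge(1-\eps/2)N$ columns. For small $\alpha$,
Lemma~\ref{lem:image}(b) provides $x'$, depending only on $D$ and $d$, for
which $\|Dx'-d\|_p$ is negligible. It remains to obtain from the reserved
columns the vector with coordinates $e_a+|W_a|+|(Dx'-d)_a|$. This vector is
independent of those columns and has negligible $\ell_p$ norm. By
Lemma~\ref{lem:repair} and \eqref{eq:tau}, the probability of failure is
arbitrarily small when $\alpha$ is small and $N$ is large.
\end{proof}

\section{The sharp threshold}\label{sec:sharp}

By the stable limit theorem, a fixed $x$ satisfies one constraint with
probability $\frac12+o(1)$. Hence, for every set $S\subset\{\pm1\}^N$,
\begin{equation}\label{eq:first}
 \PP(\text{some }x\in S\text{ satisfies }r\text{ new constraints})
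 \le|S|\bigl(\tfrac12+o(1)\bigr)^r .
\end{equation}
In particular $\PP(M_N\ge(1+\eps)N)\to0$ for each $\eps>0$. Say that row $a$
\emph{forces} coordinate $i$ if $|g_{ai}|>\sum_{j\ne i}|g_{aj}|$. Every
solution then has $x_i=\operatorname{sgn}g_{ai}$.

\begin{lemma}[Sharpness]\label{lem:sharp}
Under \eqref{eq:tail} with $3/2<\gamma<2$, $M_N/N-\alpha_N\to0$ in probability.
\end{lemma}
\begin{proof}
Write $P(M)=\PP(M_N\ge M)$. If the claim fails, then for some $\eps\in(0,1/2)$
and infinitely many $N$, at least $\eps N$ integers $M\in[\eps N,2N]$ have
$\eps\le P(M)\le1-\eps$. Take $k,\zeta$ from Bourgain's theorem with
$L=6/\eps$, and put $r=\lfloor\eps\zeta N/18\rfloor$. By telescoping, each of
the inequalities
\begin{equation}\label{eq:flat}
 P(M-1)-P(M)\le\frac3{\eps N},\qquad P(M-k)-P(M+2r)\le\frac\zeta2
\end{equation}
fails for at most $\eps N/3$ values of $M$. Choose one of our integers $M$ that
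satisfies both, and let $f=\one\{M_N\ge M\}$, viewed as a function of the rows.
Deleting row $a$ shows that $\E\Var_{g^a}f\le P(M-1)-P(M)$, so Bourgain's
theorem applies to $f$. We contradict its conclusion.

\emph{Regular rows.} Fix $\rho=N^\kappa$ with $3/(2\gamma)<\kappa<1$; this is
where $\gamma>3/2$ is used. A family of at most $k$ rows is \emph{regular} if:
\begin{enumerate}
\item each row has at most one entry of modulus above $\rho$, and these entries
lie in distinct columns;
\item in each row, the squares of the other entries sum to at most
$3\rho^2\log N$;
\item in at least $c_kN$ columns, all entries of the family lie in $[1,\rho]$.
\end{enumerate}
The first condition fails somewhere in $G$ with probability
$O(N^3\rho^{-2\gamma})=o(1)$. For a small constant $c_k>0$, Chernoff and union
bounds give the same conclusion for the other two. So with high probability all
families of at most $k$ rows are regular.

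Fix a regular family of $j\le k$ rows, with solution set $H$. Let $S$ be the
solution set of the other $M-j$ rows. Then the conditional mean of $f$ is
$\PP(S\cap H\ne\emptyset)$, and it suffices to prove that, uniformly in the
family,
\begin{equation}\label{eq:noboost}
 |\PP(S\cap H\ne\emptyset)-P(M)|\le\zeta/2+o(1).
\end{equation}
One direction follows from $\PP(S\neq\emptyset)\le P(M-k)$ and \eqref{eq:flat}.

\emph{Pinning.} Let $\Pi$ be an independent, uniformly random subcube of
codimension $k$. We claim that
\begin{equation}\label{eq:pin}
 \PP\bigl(S\ne\emptyset,\ |S\cap\Pi|<(3/2)^r\bigr)\le\zeta/2+o(1).
\end{equation}
By Markov's inequality, a row forces some coordinate with probability at least
$\frac12N\Psi(2N\E|g|)\ge cN^{1-\gamma}$. Since $\gamma<2$, with high
probability at least $k$ out of $r$ new rows are forcing. The first $k$ of them
force independent uniform coordinates to independent uniform signs, so up to an
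event of probability $o(1)$ they confine the solutions to a copy of $\Pi$. If
$|S\cap\Pi|<(3/2)^r$, then by \eqref{eq:first} another $r$ rows remove all
solutions with high probability. The left side of \eqref{eq:pin} is thus at
most $P(M-j)-P(M-j+2r)+o(1)$, and \eqref{eq:flat} proves the claim.

\emph{Shattering.} Mark $k$ columns of the family, including those with an
entry above $\rho$. Prescribe on each marked column the sign of that entry, or
$+1$ if there is none. The law of $S$ is invariant under signed permutations of
the coordinates, so we may apply a uniformly random one to the family. The
prescribed signs then define a uniform subcube $\Pi$.

Condition on $S$ and on the images and signs of the marked columns, and suppose
that $|S\cap\Pi|\ge(3/2)^r$. By the Sauer--Shelah lemma, $S\cap\Pi$ projects
onto $\{\pm1\}^I$ for some $I$ with $|I|\ge cN$. With high probability the
permutation sends at least $c'N$ of the columns in condition~3 into $I$. Reveal
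the permutation and the random signs of those columns, and choose
$x\in S\cap\Pi$ agreeing with these signs. In each row of the family, those
columns contribute at least $c'N$, and the marked columns contribute at least
$-k\rho$. The remaining columns still carry independent signs, so their
contribution is centered with variance at most $3\rho^2\log N=o(N^2)$. Hence
$x$ satisfies the family with probability $1-o(1)$. Together with
\eqref{eq:pin} and $\PP(S\ne\emptyset)\ge P(M)$, this proves
\eqref{eq:noboost}.
\end{proof}

\section{The Gaussian endpoint}\label{sec:gauss}

In this section $g$ has characteristic function $e^{-|\theta|^\gamma}$ with
$\gamma\in[7/4,2]$, so \eqref{eq:H} holds with a common $B$. The tail constant
$b_\gamma=\lim_{s\to\infty}s^\gamma\Psi(s)$ equals
$1/(\Gamma(1-\gamma)\cos(\pi\gamma/2))$ for $\gamma<2$. It tends to $b_2=0$ as
$\gamma\uparrow2$. Terms $o(1)$ refer to $N\to\infty$ with everything else
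fixed.

For $\beta\ge1$ fix a smooth nondecreasing function $U_\beta$ that equals
$e^{-\beta}$ on $(-\infty,-1/\beta]$ and $1$ on $[0,\infty)$. For
$\alpha\in(0,1)$ and $M=\lfloor\alpha N\rfloor$, put
\[
 Z_\beta=\sum_x\prod_{a\le M}U_\beta\bigl(\langle g^a,x\rangle/T\bigr),
 \qquad f_N(\gamma,\alpha,\beta)=\frac1N\,\E\log Z_\beta .
\]
One row changes $\log Z_\beta$ by at most $\beta$, so
$\Var\log Z_\beta\le\beta^2N$.

\begin{lemma}[Soft and hard constraints]\label{lem:soft}
Let $\alpha\in(0,1)$ and $\delta>0$.

(a) Along any sequence of $N$ with $\PP(M_N\ge(\alpha+\delta)N)\ge1/2$, we have
$f_N(\gamma,\alpha,\beta)\ge\delta/2-o(1)$ for every $\beta$.

(b) $|f_N(\gamma,\alpha,\beta)-f_N(2,\alpha,\beta)|\le C_\beta b_\gamma+o(1)$.

(c) There are $\beta$ and $\gamma_0<2$, depending only on $\delta$, such that
for each $\gamma\in[\gamma_0,2]$ and all large $N$, the inequality
$f_N(\gamma,\alpha,\beta)\ge\delta$ implies $\PP(M_N\ge M)\ge3/4$.
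\end{lemma}
\begin{proof}
(a) By \eqref{eq:first}, $Z_\beta\ge|S_N^M|\ge e^{\delta N/2}$ with probability
at least $\frac12-o(1)$. Now use the variance bound.

(b) Regard $\log Z_\beta$ as a function $\phi$ of one scaled entry
$y=g_{ai}/T$. Its oscillation is at most $\beta$, and its first three
derivatives are bounded by $C_\beta$. Therefore
\begin{equation}\label{eq:taylor}
 \Bigl|\frac{\phi(y)+\phi(-y)}2-\phi(0)-\phi''(0)(1-\cos y)\Bigr|
 \le C_\beta\min(|y|^3,1).
\end{equation}
The mean of $1-\cos y$ is $1-e^{-1/N}$ for every $\gamma$, while
$N\E\min(|y|^3,1)\to3b_\gamma/(3-\gamma)$ by dominated convergence. Replace the
$MN$ scaled entries by their Gaussian counterparts, one at a time.

(c) We will choose $\beta$, then a small $\kappa>0$, then $\gamma_0$.

\emph{Removing the heavy columns.} Let $F$ be the set of columns with an entry
of modulus above $T$, so that $\E|F|\le(b_\gamma+o(1))N$. Set $x_i=x_i^\circ$
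on $F$ and $d_a=|\sum_{i\in F}Y_{ai}|$. By \eqref{eq:Y} it suffices to solve
$\langle v^a,x\rangle\ge d_a$ for all $a$, where $v^a$ is row $a$ restricted to
$F^c$.

The variables $Y_{ai}\one\{i\in F\}$ are symmetric and independent over $i$.
One of them is nonzero only if another entry of its column has modulus at least
$\max(T,|g_{ai}|)$. Given $y=g_{ai}/T$, this has probability at most
$(b_\gamma+o(1))\min(1,|y|^{-\gamma})$. For $q\in\{2,p\}$ we have
$|y|^q\min(1,|y|^{-\gamma})\le\min(y^2,|y|)$, and the mean of the latter is at
most $C/N$. Rosenthal's inequality gives $\E(d_a/T)^p\le Cb_\gamma+o(1)$. For
$\gamma$ close to $2$ and $N$ large, it follows that
\begin{equation}\label{eq:good}
 |F|\le\kappa N\qquad\text{and}\qquad\sum_a(d_a/T)^p\le\kappa N
\end{equation}
with probability at least $9/10$. Condition on $F$ and its columns, and assume
\eqref{eq:good}. The $v^a$ have independent $\nu_T$ entries.

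Put $Z_0=\sum_{x\in\{\pm1\}^{F^c}}\prod_aU_\beta(\langle v^a,x\rangle/T)$. We
compare its law with that of the unconditioned $Z_\beta$. Changing the law of
one entry to $\nu_T$ changes $\E\log Z_\beta$ by at most $\beta\Psi(T)$.
Setting one entry to zero changes it by at most $C_\beta/N$, by
\eqref{eq:taylor}. Deleting a zero column subtracts $\log2$. Hence
$\E\log Z_0\ge(\delta-\beta b_\gamma-C_\beta\kappa-o(1))N$. By the variance
bound, $Z_0\ge e^{\delta N/2}$ with high probability, once $\kappa$ and
$2-\gamma$ are small.

\emph{Hardening the rows.} Let $Z_a$ be obtained from $Z_0$ by replacing the
first $a$ factors with the indicators of the required inequalities. Let $Z_a^-$
be the sum $Z_a$ with its $a$th factor omitted, and let $\mu$ be the associated
Gibbs measure. It is independent of $v^a$, and its atoms are at most $1/Z_a^-$.
Write $z(x)=\langle v^a,x\rangle/T$. Put
\[
 X_a=\log_+\frac{Z_{a-1}}{Z_a}=\log_+\frac{\mu(U_\beta(z))}{\mu(z\ge d_a/T)}
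 \quad\text{if }Z_a^-\ge e^{\delta N/4},
\]
and $X_a=0$ otherwise. As $Z_a^-\ge Z_{a-1}$, the bounds $Z_0\ge e^{\delta N/2}$
and $\sum_aX_a\le\delta N/4$ imply $Z_M>0$. For small $\kappa$,
Lemma~\ref{lem:one} gives $\PP(X_a>cN)=o(1/N)$. If $d_a>T/\beta$, it also gives
$\E\min(X_a,cN)\le C\beta^p(d_a/T)^p$.

If $d_a\le T/\beta$, put $X'=-\log\mu(z\ge1)$. Then $X_a\le X'$, and also
\[
 X_a\le e^{X'}\bigl(e^{-\beta}+\mu(|z|\le1/\beta)\bigr).
\]
For fixed $x$, the law of $z(x)$ is at most $(1-\Psi(T))^{-N}\le C$ times a
stable law of scale at least $1/2$, so its density is bounded by $C$. Thus,
given the other rows with $Z_a^-\ge e^{\delta N/4}$, for every $w$,
\[
 \E\min(X_a,cN)\le e^w\bigl(e^{-\beta}+C/\beta\bigr)+\E[\min(X',cN);X'>w].
\]
By Lemma~\ref{lem:one} we can choose $w$ and then $\beta$, depending only on
$\delta$, so that the right side is at most $\delta/100$. For small $\kappa$,
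\eqref{eq:good} now gives $\sum_a\E\min(X_a,cN)\le\delta N/50$. Markov's
inequality shows that $Z_M>0$ with conditional probability at least
$0.92-o(1)$, which proves (c).
\end{proof}

\section{Tail index at most one}\label{sec:small}

For $\gamma\le1$ the entries have no mean, and the only obstruction is a pair
of rows that force one coordinate to opposite values. Let $\Sigma$ be a sum of
$N-1$ independent copies of $|g|$, and put $q_N(\lambda)=N\E\Psi(\lambda\Sigma)$.
Then $q_N=q_N(1)$ is the probability that a row forces some coordinate. In this
section $L=\exp\sqrt{\log N}$ and $\tau=(N/L)^{1/\gamma}$. An entry is
\emph{large} if its modulus exceeds $\tau$, and \emph{small} otherwise.

\begin{lemma}[Forcing rows]\label{lem:birthday}
Assume \eqref{eq:tail} with $\gamma\le1$. For each $\lambda>0$,
\begin{equation}\label{eq:qN}
 q_N(\lambda)\to\lambda^{-\gamma}\,\frac{\sin\pi\gamma}{\pi\gamma}\quad(\gamma<1),
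 \qquad q_N(\lambda)\sim\frac1{\lambda\log N}\quad(\gamma=1).
\end{equation}
Moreover $\PP(q_NM_N\ge t\sqrt N)\to e^{-t^2/4}$ for every $t>0$.
\end{lemma}
\begin{proof}
Let $\gamma<1$. Then $\Sigma/T\Rightarrow W$, where
$\E e^{-sW}=\exp(-\Gamma(1-\gamma)s^\gamma)$. Bounding $\Sigma$ below by its
largest term gives $\PP(N\Psi(\lambda\Sigma)>w)\le Ce^{-cw}$. By uniform
integrability, $q_N(\lambda)\to\lambda^{-\gamma}\E W^{-\gamma}$, and
\[
 \E W^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}\E e^{-sW}\dd s
 =\frac1{\Gamma(1+\gamma)\Gamma(1-\gamma)}=\frac{\sin\pi\gamma}{\pi\gamma}.
\]
For $\gamma=1$, $\Sigma/(N\log N)\to1$ in probability. By Chernoff's inequality
the small terms alone sum to at least $\frac12N\log N$, outside an event of
probability $e^{-L}$. This proves \eqref{eq:qN}.

Let $M=\lceil t\sqrt N/q_N\rceil$. With high probability $(t+o(1))\sqrt N$ rows
are forcing, and they force independent uniform coordinates to independent
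uniform signs. By the Poisson approximation in the birthday problem, the event
$\mathcal E$ that no two of them contradict each other has probability tending
to $e^{-t^2/4}$. A solution can exist only on $\mathcal E$. We now construct
one on most of $\mathcal E$.

Call a column \emph{shared} if it has two large entries, and call the rows of
those entries \emph{paired}. An entry is large with probability $(1+o(1))L/N$,
and $M=O(\sqrt N\log N)$. First moment bounds show that with high probability
no column has three large entries, no row is paired through two columns, at
most $L^3$ rows are paired, and at most $N^{2/3}$ columns contain a large
entry. Chernoff bounds show that with high probability every row has at least
$L/2$ large entries, and that the squares of its small entries sum to at most
$C\tau^2L$.

Give each column an owner, using only the moduli. A column with one large entry
belongs to the row of that entry. A shared column $i$ belongs to whichever of
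its two paired rows has the larger ratio
\[
 \varrho_a=|g_{ai}|/\Sigma_a,\qquad \Sigma_a=\sum_{j\ne i}|g_{aj}| .
\]
Any other column belongs to the paired row whose entry there has the largest
modulus. Let $x_i$ be the sign of the owner's entry. If no row is paired, set
$x_i=1$ on the columns without an owner.

An unpaired row gains at least $\tau L/2$ from its large entries. The signs of
its small entries are independent of $x$. By Hoeffding's inequality it is
violated with probability at most $e^{-cL}$, so with high probability all
unpaired rows are satisfied.

For a paired row $a$, let $\Delta_a$ be the sum of the moduli of its small
entries in columns that it does not own. We claim that $\Delta_a=o(\Sigma_a)$
for all paired rows, with high probability. If $\gamma<1$, Chernoff's
inequality gives $\Delta_a\le C\tau L=CTL^{1-1/\gamma}$. It also shows that
every row has two entries of modulus above $T(\log N)^{-2/\gamma}$, so that
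$\Sigma_a$ is at least this large. If $\gamma=1$, then
$\Sigma_a\ge\frac12N\log N$. Given the positions of the large entries, the
terms of $\Delta_a$ are independent and at most $\tau$. A column without large
entries contributes mean at most $C\,\E\min(|g|,CL^3)\le C\log L$, and any other
column contributes mean at most $C\log N$. Chernoff's inequality gives
$\Delta_a\le CN\sqrt{\log N}$ outside an event of probability $e^{-L}$. The
claim follows.

Fix $\eps\in(0,1/2)$. A paired row with shared column $i$ now has
$\langle g^a,x\rangle\ge(1-\eps)\Sigma_a+g_{ai}x_i$. It can be violated only if
the two large entries of column $i$ have opposite signs and both ratios exceed
$1-\eps$. On $\mathcal E$ these ratios cannot both exceed $1$. The expected
number of triples consisting of two rows and a column, with both ratios above
$1-\eps$ but not both above $1$, is at most
\[
 \frac{M^2}N\bigl(q_N(1-\eps)^2-q_N(1)^2\bigr)\le Ct^2\eps+o(1)
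\]
by \eqref{eq:qN}. Letting $\eps\to0$ proves the lemma.
\end{proof}

\section{Assembly}\label{sec:assembly}

Parts (i) and (ii) of Theorem~\ref{thm:main} are Lemma~\ref{lem:birthday},
since $\PP(2\sqrt{\xi_1}\ge t)=e^{-t^2/4}$. For the other parts we evaluate
$\|\ell\|_K$ in Lemma~\ref{lem:reduction}, with $\alpha$, $\tau$ and $Q$ as in
\S\ref{sec:reduction}. Note that $2\gamma-p=p(2\gamma-3)$.

\emph{The range $1<\gamma<3/2$.} Let $M=\lceil tN^{\gamma-1/2}\rceil$. Then
$\alpha\to0$, and $Q\le Ct^2$ because $p>2\gamma$. By \eqref{eq:ell},
$N\PP(\ell_1>sN)\to t^2s^{-2\gamma}/4$ for each $s>0$. Hence the decreasing
rearrangement of $\ell/N$ converges, in finite-dimensional distributions, to
$((t/2)^{1/\gamma}\xi_j^{-1/(2\gamma)})_{j\ge1}$. The limit belongs to $\ell_p$
almost surely, since $\xi_j/j\to1$. Also
\[
 \E\sum_i(\ell_i/N)^p\one\{\ell_i\le sN\}\le Ct^2s^{p-2\gamma},
\]
which tends to zero with $s$, so the convergence in distribution holds in
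$\ell_p$. Therefore $\|\ell\|_K/N\Rightarrow(t/2)^{1/\gamma}\Xi$, where
$\Xi=\|(\xi_j^{-1/(2\gamma)})_j\|_K\in(0,\infty)$. Lemma~\ref{lem:reduction}
gives $\PP(M_N\ge M)\to\PP(2\Xi^{-\gamma}\ge t)$ at every continuity point $t$.
The variable $\Xi\ge\xi_1^{-1/(2\gamma)}/\E|g|$ is unbounded, hence
nonconstant.

For stable $g$, put $\theta=2\gamma-2$. Lemma~\ref{lem:shape}(a) gives
$\Xi^{-\gamma}=m_\gamma^\gamma(\sum_j\xi_j^{-1/\theta})^{-\theta/2}$. The sum
has the law of $\Gamma(1-\theta)^{1/\theta}S_\theta$, where
$\E e^{-sS_\theta}=e^{-s^\theta}$, and $S_\theta^{-\theta}$ is the
Mittag-Leffler variable $\mathcal M$. This proves (iii).

\emph{The critical index.} Let $\gamma=3/2$, so that $p=3$, and let
$M=\lceil tN/\sqrt{\log N}\rceil$. Then $\alpha\to0$, $Q\le Ct^2$ and
$\tau=N^{2/3+o(1)}$. Put $\rho=N(\log N)^{-1/6}$. By \eqref{eq:ell},
$\|\ell\|_\infty\le\rho$ with high probability, and
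\[
 \E\sum_i\ell_i^3\one\{\ell_i\le\rho\}
 =(1+o(1))\,\frac34NM^2\log\frac\rho\tau=(1+o(1))\,\frac{t^2N^3}4 .
\]
The variance of this sum is at most $\rho^3$ times its mean, which is $o(N^6)$.
So $\|\ell\|_3/N\to(t^2/4)^{1/3}$ and $\|\ell\|_\infty/\|\ell\|_3\to0$ in
probability. Since $\Gamma(-\frac12)\cos\frac{3\pi}4=\sqrt{2\pi}$, we have
\begin{equation}\label{eq:cstar}
 m_{3/2}^3=16\,\Gamma(1/3)^3/\pi^2=c_\star^2/4 .
\end{equation}
Lemma~\ref{lem:shape}(a) now gives $\|\ell\|_K/N\to(t/c_\star)^{2/3}$, and
Lemma~\ref{lem:reduction} proves (iv).

\emph{The linear phase.} For $\gamma>3/2$ the integral of $s^{p-2\gamma-1}$
converges at infinity. Using $\tau\ge T$ and \eqref{eq:ell}, we obtain
\begin{equation}\label{eq:linear}
 Q+N^{-p}\,\E\|\ell\|_p^p\le\frac{C\alpha^2}{2\gamma-3}.
\end{equation}
For a small fixed $\alpha$, Markov's inequality and Lemma~\ref{lem:reduction}
give $\PP(M_N\ge\alpha N)>1/2$ for large $N$. Hence $\liminf\alpha_N>0$. The
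bound $\limsup\alpha_N\le1$ follows from \eqref{eq:first}, and
Lemma~\ref{lem:sharp} completes (v).

\emph{The limit $\gamma\downarrow3/2$.} Normalize the stable laws by
\eqref{eq:tail}. For $\gamma$ near $3/2$ they satisfy \eqref{eq:H} with a
common $B$, by Lemma~\ref{lem:shape}(b). Let $M=\lceil t\sqrt{2\gamma-3}\,N\rceil$.
Then $Q\le Ct^2$ by \eqref{eq:linear}, so for each $\eps$
Lemma~\ref{lem:reduction} applies once $\gamma$ is close to $3/2$. For fixed
$\gamma$, the i.i.d.\ variables $(\ell_i/T)^p$ are uniformly integrable as $N$
varies, because $p<2\gamma$. By the weak law of large numbers and
\eqref{eq:ell}, their average $\|\ell\|_p^p/N^p$ is within $o(1)$, in
probability, of
\[
 \E(\ell_1/T)^p=\bigl(1+O(\alpha)+o(1)\bigr)\,\frac{\alpha^2}4\cdot
 \frac{2\gamma-2}{2\gamma-3}\cdot\alpha^{\gamma-3/2}.
\]
This tends to $t^2/4$ when $N\to\infty$ and then $\gamma\downarrow3/2$. Since
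$\|\ell\|_K=\|\ell\|_p/m_\gamma$, \eqref{eq:cstar} shows that $\|\ell\|_K/N$
tends to $(t/c_\star)^{2/3}$ in the same double limit. So $\PP(M_N\ge M)$ is
eventually above $1/2$ if $t<c_\star$, and below $1/2$ if $t>c_\star$. This is
the first limit of Theorem~\ref{thm:ends}.

\emph{The limit $\gamma\uparrow2$.} Let $0<\alpha<\alpha_\star$ and
$\delta=(\alpha_\star-\alpha)/2$. Take $\beta$ from Lemma~\ref{lem:soft}(c),
applied with $\delta/4$. The Gaussian theorem and Lemma~\ref{lem:soft}(a) give
$f_N(2,\alpha,\beta)\ge\delta/2-o(1)$. By part (b),
$f_N(\gamma,\alpha,\beta)\ge\delta/4$ for $\gamma$ near $2$ and large $N$.
Part (c) then gives $\alpha_-(\gamma)\ge\alpha$.

Conversely, let $\alpha_\star<\alpha<1$ and $\delta>0$, and suppose that
$\alpha_+(\gamma)>\alpha+\delta$ for values of $\gamma$ arbitrarily close to
$2$. Choose $\beta$ as before. For one such $\gamma$, parts (a) and (b) give
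$f_N(2,\alpha,\beta)\ge\delta/4$ for infinitely many $N$. Part (c), applied at
$\gamma=2$, then contradicts the Gaussian theorem. Hence
$\alpha_\pm(\gamma)\to\alpha_\star$, which completes the proof of
Theorem~\ref{thm:ends}. \qed

\end{document}
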